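# A short proof of monotonicity and submodularity for link-based influence maximization with uniform thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the link-based influence maximization problem (LIM), a spreader creates links to selected nodes of a finite weighted directed network, and the incoming weights of those nodes are then renormalized. Oostenbroek et al. proved that the expected spread is a monotone submodular function of the selected set under the linear threshold model with independent thresholds, uniform on [0, 1]. We give a short, self-contained proof of this result under the same assumptions. The idea is to count the nodes that stay inactive. The inactivity probabilities satisfy a recursion in which a new link appears only as a discount factor, and both properties follow from one induction. The proof needs no live-edge model, path formula or general submodularity theorem.

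## Introduction

The initiator of a health promotion program cannot make an organization participate. The initiator can only approach it and compete with the other influences on it. Oostenbroek, van der Leij, Meertens, Diks and Wortelboer [1] introduced LIM to model this situation. Their main result (Theorems 1 and 2 of [1]) is that the spread is monotone and submodular under the linear threshold model with uniform thresholds. By the theorem of Nemhauser, Wolsey and Fisher [2], greedy selection with exact evaluation of the spread therefore attains at least a fraction $1-1/e$ of the optimum.

The result is not immediate, because a new link weakens every other edge into its target, and the network may contain cycles. Here we show that both difficulties can be handled in a few lines.

### Current literature

**The linear threshold model.** Kempe, Kleinberg and Tardos [3] proved that the spread is submodular as a function of the seed set. They showed that the final active set has the same distribution as the set reachable from the seeds in a random *live-edge* graph. From this equivalence, Chen, Yuan and Zhang [4] obtained a formula for the spread as a sum over simple paths. Venkatramanan and Kumar [5, Lemma 3.1] expressed the activation probability of a node through those of its in-neighbors in the network without that node. They expanded this recursion into path sums and compared the sums to reprove submodularity in the seed set. Lemma 1 below adapts their node-deletion argument.

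**Adding links.** Khalil, Dilkina and Song [6] and Corò, D'Angelo and Velaj [7] studied other formulations of link addition. For LIM itself, the only published proof we know is that of [1]. It starts from the path formula of [4] and splits each path at the newly linked node. For submodularity it distinguishes three cases, the last of which requires a second splitting.

**General tools.** Other proofs can be assembled from known results. In the live-edge model, a new link acts as a chance of seeding its target. Random seeding was treated in [3] and by Chen, Wu and Yu [8], who write the probability of non-activation as an average of products. Our discount factors play the role of the factors in those products. One could also encode the links by auxiliary nodes and apply the theorem of Mossel and Roch [9] on general threshold models, or its higher-order extension by Chen [10]. Each of these routes leaves the treatment of cycles to a cited theorem. The final step of our proof, reading off submodularity from a weighted count of sets, is the standard coverage argument, also used in [3].

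### Counting inactive nodes

The total weight that a node receives from *active* nodes changes in two opposite ways when a link is added: one term appears and the other terms shrink. The total weight that it receives from *inactive* nodes is simply multiplied by a constant, because the spreader is never inactive. Our contribution is to combine this observation with node deletion and to apply induction directly to the resulting recursion. No gains have to be balanced against losses.

Section "Link-based influence maximization" contains the definitions and the entire proof, which uses none of the results cited above. Section "Application: sampling the spread" gives a by-product. Section "Discussion" compares the proof with the earlier routes and examines its assumptions.

## Link-based influence maximization

### Formal definition of LIM

Let $G=(V,E,w)$ be a finite directed graph with positive edge weights, and let $s\in V$ be the spreader. Cycles are allowed. Put $w(u,v)=0$ for $(u,v)\notin E$, and let $d(v)=\sum_u w(u,v)$.

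For each $v\neq s$ with $(s,v)\notin E$, a number $b(v)>0$ is given, which is the weight of the link $(s,v)$ if it is created. For all other nodes put $b(v)=0$, so that selecting them has no effect. Selecting a set $S\subseteq V$ results in the normalized weights

$$
w_n^S(u,v)=\frac{w(u,v)+b(v)\,\mathbf 1[u=s,\ v\in S]}{d(v)+b(v)\,\mathbf 1[v\in S]}.
$$

If the denominator is zero, then $v$ has no incoming edge, and we put $w_n^S(v,v)=1$ and $w_n^S(u,v)=0$ for $u\neq v$. This loop does not affect the diffusion, since it counts only when $v$ is already active. With this convention, $\sum_u w_n^S(u,v)=1$ for all $v$ and $S$. We write $w_n$ for $w_n^{\emptyset}$.

The nodes draw independent thresholds $\theta(v)$, uniform on $[0,1]$. The active sets are $A_0=\{s\}$ and

$$
A_{t+1}=A_t\cup\Big\{v\in V:\ \sum_{u\in A_t}w_n^S(u,v)\ge\theta(v)\Big\}.
$$

These sets increase, so they are eventually constant. The spread $\sigma(S)$ is the expected size of the final active set.

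For $v\neq s$ we have $d(v)+b(v)>0$. Define the relative weight of the new link and the corresponding *discount factor* by

$$
p(v)=\frac{b(v)}{d(v)+b(v)}\in[0,1],\qquad r_v(S)=1-p(v)\,\mathbf 1[v\in S].
$$

Renormalization then takes the form

$$
w_n^S(u,v)=r_v(S)\,w_n(u,v)\qquad\text{for all }u,v\neq s. \tag{1}
$$

Indeed, nothing changes if $v\notin S$. If $v\in S$ and $d(v)>0$, both sides equal $w(u,v)/(d(v)+b(v))$. If $v\in S$ and $d(v)=0$, both sides are zero.

### Monotonicity and submodularity of the spread in LIM

We prove the following two properties for all $S\subseteq V$ and all $x,y\in V$:

A. Monotonicity: $\sigma(S\cup\{x\})\ge\sigma(S)$.

B. Submodularity: $\sigma(S\cup\{x\})-\sigma(S)\ge\sigma(S\cup\{x,y\})-\sigma(S\cup\{y\})$.

To *block* a set $B\subseteq V\setminus\{s\}$ means to run the diffusion with the same weights and thresholds, except that nodes of $B$ are never activated. Let $q_v^B(S)$ be the probability that $v$ is never activated when $S$ is selected and $B$ is blocked. Thus $q_s^B=0$, and $q_v^B=1$ for $v\in B$. The remaining values satisfy a recursion.

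**Lemma 1.** *For $B\subseteq V\setminus\{s\}$ and $v\notin B\cup\{s\}$,*

$$
q_v^B(S)=r_v(S)\sum_{u\in V}w_n(u,v)\,q_u^{B\cup\{v\}}(S). \tag{2}
$$

*Proof.* Run the diffusion twice with the same thresholds, first blocking $B$ and then blocking $B\cup\{v\}$. Let $A'$ be the final active set of the second run. The two runs agree as long as $v$ is inactive in the first. So $v$ is activated in the first run if and only if the weight it receives from active nodes reaches $\theta(v)$ at some time in the second. This weight is nondecreasing in time. Hence $v$ stays inactive in the first run if and only if

$$
\theta(v)>\sum_{u\in A'}w_n^S(u,v).
$$

The second run does not use $\theta(v)$, so $\theta(v)$ is independent of $A'$. Given $A'$, the above event therefore has probability

$$
1-\sum_{u\in A'}w_n^S(u,v)=\sum_{u\notin A'}w_n^S(u,v)=r_v(S)\sum_{u\notin A'}w_n(u,v),
$$

where the last step uses Eq (1) and $s\in A'$. Taking expectations gives Eq (2), since $\mathbb P(u\notin A')=q_u^{B\cup\{v\}}(S)$. ∎

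**Theorem 1.** *If the thresholds are independent and uniform on $[0,1]$, then $\sigma$ is monotone.*

*Proof.* For $T\subseteq V$ let $\chi_T(S)=\mathbf 1[S\cap T=\emptyset]$, and let $\mathcal C$ be the set of linear combinations of the functions $\chi_T$ with nonnegative coefficients. The set $\mathcal C$ is closed under sums, and also under products, because $\chi_T\chi_{T'}=\chi_{T\cup T'}$. It contains the nonnegative constants, because $\chi_\emptyset=1$. It also contains each discount factor, because $r_v=(1-p(v))+p(v)\chi_{\{v\}}$.

By downward induction on $|B|$, every $q_v^B$ belongs to $\mathcal C$. Indeed, if $v\in B\cup\{s\}$, then $q_v^B$ is the constant 0 or 1, which covers the base case $B=V\setminus\{s\}$. Otherwise, Eq (2) builds $q_v^B$ by sums and products from members of $\mathcal C$.

Consequently there are numbers $c_T\ge0$, not depending on $S$, such that

$$
\sigma(S)=|V|-\sum_{v\in V}q_v^{\emptyset}(S)=|V|-\sum_{T:\ T\cap S=\emptyset}c_T .
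$$

It follows that

$$
\sigma(S\cup\{x\})-\sigma(S)=\sum_{T:\ x\in T,\ T\cap S=\emptyset}c_T, \tag{3}
$$

which is nonnegative. ∎

The same identity gives the second property.

**Theorem 2.** *If the thresholds are independent and uniform on $[0,1]$, then $\sigma$ is submodular.*

*Proof.* Replacing $S$ by $S\cup\{y\}$ can only remove terms from the sum in Eq (3), and every term is nonnegative. ∎

As an illustration, take $V=\{s,1,2\}$ with edges $(1,2)$ and $(2,1)$, and give all edges and new links weight 1. Eq (2) goes around the cycle once and stops:

$$
q_1^\emptyset=r_1\,q_2^{\{1\}}=r_1r_2\,q_1^{\{1,2\}}=r_1r_2 .
$$

By symmetry, $\sigma=3-2r_1r_2$. Creating zero, one or two links thus gives a spread of $1$, $2$ or $5/2$, respectively.

## Application: sampling the spread

Oostenbroek et al. [1] suggest adapting Reverse Influence Sampling [11] to LIM. Lemma 1 supplies a suitable sampling identity, of the same form as the one for random seeding in [8, Lemma 1]. It is not needed for Theorems 1 and 2.

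Start a walk at a uniformly random node, and move from the current node $v$ to $u$ with probability $w_n(u,v)$. Stop as soon as the walk is at $s$ or at a node visited before. Let $R$ be the set of visited nodes, and put $r_s=0$.

**Corollary 1.** *If the thresholds are independent and uniform on $[0,1]$, then for every $S\subseteq V$,*

$$
\sigma(S)=|V|\cdot\mathbb E\Big[1-\prod_{u\in R}r_u(S)\Big].
$$

*Proof.* For $B\subseteq V\setminus\{s\}$, start the walk at $v$ and stop it also when it is in $B$. Let $g_v^B(S)$ be the expected product of $r_u(S)$ over the distinct visited nodes outside $B$. Then $g_s^B=0$, and $g_v^B=1$ for $v\in B$. For any other $v$, conditioning on the first step shows that $g$ satisfies Eq (2). Downward induction on $|B|$ gives $g_v^B=q_v^B$. Now take $B=\emptyset$ and average over $v$. ∎

The distribution of $R$ does not depend on $S$. One collection of walks therefore gives an unbiased estimate of the spread for every choice of links.

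## Discussion

First, we compare the proof with the earlier routes. The proof in [1] depends on the live-edge equivalence, the path formula derived from it, two path decompositions and a case analysis. The route through random seeding avoids the path calculations. However, it must still construct a second random model, prove that it gives the same distribution of the whole active set, and translate links into random seeds. The present proof stays within the threshold model, and its only probabilistic step is to integrate out a single threshold. Cycles need no separate treatment, because the blocked set grows at each use of Eq (2).

Second, no generality is lost. The network may have cycles, arbitrary positive weights, nodes without incoming edges, and edges from or to the spreader. The weight of a new link may depend on its target. Our two explicit conventions are also in force in [1]: independence of the thresholds underlies Eq (3) of that paper, and its Eq (12) uses that the weight of a link does not depend on the other links chosen.

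Third, monotonicity holds for arbitrary thresholds. By Eq (1), the weight that $v\neq s$ receives from an active set $A\ni s$ is $1-r_v(S)\sum_{u\notin A}w_n(u,v)$, which is nondecreasing in both $S$ and $A$. For any fixed thresholds, induction on $t$ then shows that $A_t$ is nondecreasing in $S$.

Finally, the assumption on the threshold distribution cannot simply be dropped from Theorem 2. Take $V=\{s,x,y,z\}$ with two edges $(x,z)$ and $(y,z)$ of equal weight, and let the thresholds be uniform on $[1/2,1]$. Then $\sigma(\emptyset)=1$, $\sigma(\{x\})=\sigma(\{y\})=2$ and $\sigma(\{x,y\})=4$, which violates property B.

## Conclusion

With independent uniform thresholds, a new link in LIM enters the recursion for the inactivity probabilities as a single discount factor. The expected number of inactive nodes is therefore a nonnegatively weighted count of the sets that the selection misses. Monotonicity and submodularity of the spread, in the full generality of [1], follow directly from this representation.
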